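# Gaussian Kernel Ridgeless Regression at Every Sample Size: A Polylogarithmic Barrier to Benign Overfitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how slowly the dimension $d$ can grow with the sample size $m$ if interpolation with a fixed Gaussian kernel is to overfit benignly at all sample sizes, rather than at selected ones. For sub-Gaussian inputs on the unit sphere, it must grow faster than every power of $\log m$, and this can suffice. We first bound from below the noise error summed along the learning curve of any such distribution. The bound forces an excess risk of order at least $\sigma^2/(\alpha-1)$ at some sample sizes with $d=\Theta(\log^\alpha m)$. We then show that independent binary features of unequal scales attain this order at every sample size. Their risk tends to $\sigma^2\alpha/(\alpha-1)$ when $d=\Theta(\log^\alpha m)$, and to the Bayes risk $\sigma^2$ along every sub-polynomial sequence that outgrows all powers of $\log m$. Both results concern the true expected risk and use no universality ansatz.

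## 1 Introduction

Kernel methods can interpolate noisy labels and still predict well when the input dimension is large. How large it must be is a basic question about this phenomenon.

Medvedev, Vardi and Srebro [1, Corollary 13] showed that sub-polynomial dimension can be enough for the Gaussian kernel. For uniform inputs on the sphere, the risk predicted by the Gaussian universality ansatz tends to the Bayes risk along $d=2^{2^l}$, $m=2^{2^{2l}}$. They also obtained a negative result at $d=\log_2m$, under an assumption on the eigenvalues.

Their positive example differs from the polynomial ones in an important way. A benign polynomial scaling $m=\Theta(d^a)$ is benign along every sequence of that order. The sub-polynomial example depends on choosing the sample sizes. In fact, every nondecreasing sub-polynomial schedule $d(m)\to\infty$ on the sphere meets sample sizes along which the predicted risk diverges (Proposition 7).

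We determine how far the example can be improved when the sample sizes cannot be chosen. The obstruction is a sum rule. If $\sigma^2V_m$ is the error caused by label noise, then $\sum_mV_m/m$ is at least of order $k\log k$ by the time $m$ reaches the number of monomials of degree at most $k$. This holds for every sub-Gaussian input distribution (Theorem 2), and it excludes every polylogarithmic scaling.

On the isotropic hypercube this cost is paid in peaks. We show that a small, fixed amount of anisotropy spreads it out. For example, let the coordinates be independent signs with variances proportional to $1+i/d$. Then for every fixed bandwidth and every $c>0$, the expected risk on low-degree targets satisfies
$$
R_m=(1+o(1))\,\sigma^2\,\frac{\log d}{\log d-\log\log m}
\qquad\text{whenever}\qquad (\log m)^{1+c}\le d\le m^{o(1)}
$$
(Theorem 5). To our knowledge, this is the first family of distributions on which fixed-bandwidth Gaussian interpolation is shown to be consistent along all sequences of a sub-polynomial order of growth.

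### Related work

**Polynomially increasing dimension.** For $m=\Theta(d^a)$, benign ranges alternate with peaks at integer $a$ [2, 3], and the height of a peak is governed by a spectral gap [4]. Misiakiewicz and Saeed [5] prove non-asymptotic deterministic equivalents and verify their hypotheses on the sphere in this regime. Zhou et al. [6] treat product kernels. The closest work on anisotropy and peaks is by Rizzi et al. [7], who use deterministic equivalents to obtain sharp asymptotics under power-law anisotropy. In our example the covariance has bounded condition number, and the peaks disappear because the degree being learned tends to infinity.

**Other scalings.** The bounds of [1] allow any scaling, but they concern the predicted risk of [8, 9]. The dimension-free theory of [10, 11] is rigorous, but it requires independent or strongly concentrated features. Mallinar et al. [12] predict the risk $a\sigma^2$ for eigenvalues $j^{-a}$. We prove that in our example the Gaussian kernel behaves locally like such a power law.

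**Lower bounds.** Inconsistency in fixed dimension is known for several classes of kernels [13, 14]. Holzmüller [15] gives a distribution-free lower bound on the noise error for finitely many features. His use of leave-one-out identities is a precursor of ours.

## 2 Problem formulation and assumptions

**Ridgeless regression with the Gaussian kernel.** The inputs $x_1,\dots,x_m$ are i.i.d. from a distribution $\mu_d$ on $\mathbb S^{d-1}$. The labels are $y_i=f^*(x_i)+\xi_i$, with independent centered noise of variance $\sigma^2>0$. We fix a bandwidth $\tau>0$ and put $\beta=2/\tau^2$, so that
$$
K(x,x')=e^{-\|x-x'\|^2/\tau^2}=e^{-\beta}e^{\beta\langle x,x'\rangle}.
$$
We write $\|\cdot\|_K$ for the RKHS norm on the support of $\mu_d$, and $\|\cdot\|_2$ for the norm of $L^2(\mu_d)$.

The ridgeless predictor is $\hat f_0=\sum_iy_i\ell_i$, where $(\ell_i(x))_i=\mathbf K^\dagger(K(x_i,x))_i$ and $\mathbf K$ is the kernel matrix. It is the minimum norm interpolant, with labels averaged at repeated inputs. Its expected test risk is
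$$
R_m=\sigma^2(1+V_m)+\mathbb E\Big\|f^*-\sum_if^*(x_i)\ell_i\Big\|_2^2,
\qquad V_m=\mathbb E\sum_i\|\ell_i\|_2^2. \tag{1}
$$

**Main question.** Following [12], overfitting is benign if $R_m\to\sigma^2$, catastrophic if $R_m\to\infty$, and tempered if $R_m$ stays bounded and away from $\sigma^2$. We ask for which orders of growth $D(m)$ a single family $(\mu_d)$ can be benign along every sequence with $d=\Theta(D(m))$. The following condition makes the inputs occupy all $d$ dimensions, up to a constant factor.

**Assumption 1 (Sub-Gaussian inputs).** There is a constant $L$ such that $\mu_d\{|\langle x,v\rangle|>t\}\le2e^{-dt^2/L}$ for all $d$, all $t>0$ and all unit vectors $v$.

This covers the uniform distribution and all uniformly bounded densities on the sphere. No symmetry or independence is required.

**The predicted risk.** For kernel eigenvalues $\lambda_i$, define $\mathcal N$, $\kappa$, $\mathcal L_i$ and $\mathcal E$ by
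$$
\mathcal N(z)=\sum_i\frac{\lambda_i}{\lambda_i+z},\qquad
\mathcal N(\kappa)=m,\qquad
\mathcal L_i=\frac{\lambda_i}{\lambda_i+\kappa},\qquad
\frac m{\mathcal E}=\sum_i\mathcal L_i(1-\mathcal L_i). \tag{2}
$$
The eigenframework [8, 9] predicts $1+V_m\approx\mathcal E$. We prove this approximation where we use it.

## 3 General inputs: a lower bound

**Theorem 2 (Sum rule for the noise error).** Suppose Assumption 1 holds, and fix $\varepsilon\in(0,\frac12)$. Let $d,M\to\infty$ with $\log M=o(d)$ and $d=M^{o(1)}$. Let $k$ be the largest integer with $\binom{d+k}{k}\le M$. Then
$$
\sum_{M^\varepsilon\le m\le M}\frac{V_m}{m}\ \ge\ \Big(\frac{2(1-2\varepsilon)}{2+\tau^2}-o(1)\Big)\,k\log k .
$$

The weights $1/m$ sum to at most $\log M\sim k\log(d/k)$. Hence some $V_m$ in this range is at least of order $\log k/\log(d/k)$.

**Corollary 3 (No polylogarithmic scaling is benign).** Suppose Assumption 1 holds. For every $\alpha>1$ and $c<2/(2+\tau^2)$, there are sample sizes $m=m(d)$ with $d=\Theta(\log^\alpha m)$ such that, for all targets,
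$$
\liminf_{d\to\infty}R_m\ \ge\ \sigma^2\Big(1+\frac c{\alpha-1}\Big).
$$
There are also sample sizes with $d=(\log m)^{1+o(1)}$ along which $R_m\to\infty$.

## 4 Anisotropic inputs: the exact risk

**Definition 4 (Boxes).** A *box* is the law of $(a_1\omega_1,\dots,a_d\omega_d)$, where $\omega$ is uniform on $\{\pm1\}^d$, $\sum_ia_i^2=1$, and $1/B\le da_i^2\le B$ for a constant $B$. A family of boxes has *profile* $\nu$ if the empirical law of the numbers $\log(da_i^2)$ converges weakly to $\nu$. The profile is *non-lattice* if its support lies in no set $u+h\mathbb Z$.

Boxes satisfy Assumption 1 by Hoeffding's inequality. For any fixed $c>0$, the choice $a_i^2\propto1+ci/d$ has a non-lattice profile.

We consider arbitrary sequences $m,d\to\infty$ with
$$
d=m^{o(1)},\qquad \frac{\log\log m}{\log d}\to\gamma\in[0,1). \tag{3}
$$
The scaling $d=\Theta(\log^\alpha m)$ has $\gamma=1/\alpha$. Super-polylogarithmic growth means $\gamma=0$.

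**Theorem 5 (Overfitting on anisotropic boxes).** Consider boxes whose profile is not a point mass, and assume (3). Suppose $\|f^*\|_K^2\le m^{1/(1-\gamma)-c}$ for some fixed $c>0$.

1. If $\gamma=0$, then $R_m\to\sigma^2$.
2. If $\gamma>0$, then $\sigma^2<\liminf R_m\le\limsup R_m<\infty$.
3. If the profile is non-lattice, then $R_m\to\sigma^2/(1-\gamma)$.

The limit in part 3 depends on neither the bandwidth nor the profile. Part 1 covers $d=\exp(\sqrt{\log m})$ at all sample sizes, and also much slower schedules such as $d=(\log m)^{\log\log\log m}$. Together with Corollary 3, it locates the threshold.

One ingredient is that the prediction is correct on boxes.

**Proposition 6 (True and predicted risk).** For any boxes, under (3), we have $1+V_m=(1+o(1))\mathcal E$. The last term in the formula (1) for $R_m$ is at most $m^{-1/(1-\gamma)+o(1)}\|f^*\|_K^2$.

Anisotropy cannot be dropped from Theorem 5.

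**Proposition 7 (Isotropic inputs have unbounded peaks).** Let $d(m)\to\infty$ be nondecreasing, with $d(m)=m^{o(1)}$. For the uniform distribution on the sphere, $\limsup_m\mathcal E=\infty$. If (3) holds, then $\limsup_mR_m=\infty$ for the box with all $a_i$ equal.

**Remark 8 (Targets covered).** Theorem 5 allows every polynomial of bounded $L^2$ norm and degree at most $(1-c)\log m/\log d$. By Lemma 12, it also allows the analogue of the class in [1, Corollary 13], namely combinations of the first $m^{1/4}$ eigenfunctions with bounded coefficients.

**Remark 9 (Sharpness of the lower bound).** By Theorem 5, Corollary 3 fails for $c>1$. Its constant is therefore optimal up to the factor $2/(2+\tau^2)$, which tends to $1$ for small bandwidths.

Corollary 3 cannot hold at every sample size. On the isotropic box, take $m$ near the geometric mean of two consecutive cumulative multiplicities. Then $\mathcal E\to1$ by [1, Theorem 7], so $V_m\to0$ by Proposition 6.

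## 5 Proofs outline

Complete proofs are in the appendices.

**Proof sketch of Theorem 2.** Differentiating (2) gives $\mathcal E=-\,\mathrm d\log\kappa/\mathrm d\log m$. So $\int(\mathcal E-1)\,\mathrm dm/m$ is the total decrease of $\log(m\kappa)$. We replace $m\kappa$ by the actual Gaussian process posterior variance at a test point, which must fall to about $1/k!$.

Each new sample multiplies this variance by $1-\rho^2$, where $\rho$ is a partial correlation and $\mathbb E\rho^2\le V_m/m$. The difficulty is that a few steps with $\rho^2$ near $1$ could produce the whole decrease at little cost. We exclude them by an algebraic argument. A function vanishing on the sample still vanishes there after multiplication by an affine function, and in all but $O(\log M)$ directions this multiplication has a predictable effect on its norm.

**Proof sketch of Proposition 6.** The noise error is the derivative of the average posterior variance with respect to the ridge. Hypercontractivity makes the posterior variance concentrate with an error that is a negative power of $m$. The usual leave-one-out resolvent argument, as in [5, 10], then identifies its mean. Since $d=m^{o(1)}$, crude spectral bounds suffice to remove the ridge. The use of hypercontractivity for such bounds follows [3].

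**Proof sketch of Theorem 5.** The eigenvalues on a box are the subset products of $d$ numbers of order $1/d$. Counting them resembles counting integers without large prime factors, and we borrow exponential tilting from that problem [16]. A ratio limit argument in the style of Chung and Erdős [17] shows that the tilted law of the log-eigenvalues is asymptotically invariant under translation. Near $\kappa$ the spectrum then looks like $j^{-1/(1-\gamma)}$.

## 6 Summary

For a fixed Gaussian kernel and sub-Gaussian inputs, no polylogarithmic scaling of the dimension is benign at all sample sizes. Every sub-polynomial scaling that outgrows all powers of $\log m$ is benign for one explicit family. At $d=\Theta(\log^\alpha m)$, the same family has limiting risk $\sigma^2\alpha/(\alpha-1)$. We leave open whether the factor $2/(2+\tau^2)$ can be removed from the general lower bound. Our results do not address bandwidths tuned to the sample size.

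## Appendix A. General inputs

### A.1 The posterior variance

For $k\le d$ we have $\log\binom{d+k}k=k\log(d/k)+O(k)$. The hypotheses of Theorem 2 therefore give
$$
k\to\infty,\qquad k=o(d),\qquad \log M\sim k\log(d/k)\sim k\log(d/\log M). \tag{4}
$$
Put $m_0=\lceil M^\varepsilon\rceil$. We may assume $V_m\le M^2$ for $m_0\le m\le M$, since otherwise a single term proves the theorem.

Multiply all inputs by $\sqrt\beta$. Up to a constant factor, which does not change the predictor, the kernel becomes $e^{\langle z,z'\rangle}$. Its RKHS on $\mathbb R^d$ is the Fock space [18], with orthonormal basis $z^a/\sqrt{a!}$. In this space multiplication by $\langle v,\cdot\rangle$ is adjoint to $\partial_v$. If $g$ is a finite combination of kernel functions with homogeneous parts $g_j$, then
$$
\|\langle v,\cdot\rangle g\|^2=|v|^2\|g\|^2+\|\partial_vg\|^2,
\qquad \sum_{i=1}^d\|\partial_ig\|^2=\sum_jj\|g_j\|^2. \tag{5}
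$$

Let $x$ be an independent test point. Let $\Gamma_m$ be the reproducing kernel of the subspace of functions vanishing at $x_1,\dots,x_m$. The posterior variance is
$$
p_m=\Gamma_m(x,x)=\min_{c}\Big\|e^{\langle x,\cdot\rangle}-\sum_{i\le m}c_ie^{\langle x_i,\cdot\rangle}\Big\|^2\le e^\beta .
$$
Define
$$
\rho_m^2=\frac{\Gamma_{m-1}(x,x_m)^2}{\Gamma_{m-1}(x,x)\,\Gamma_{m-1}(x_m,x_m)},
$$
with $\rho_m=0$ if the denominator vanishes. Then $p_m=(1-\rho_m^2)p_{m-1}$.

When the denominator is positive, $\ell_m=\Gamma_{m-1}(\cdot,x_m)/\Gamma_{m-1}(x_m,x_m)$. Exchanging $x$ with $x_m$ and applying the AM–GM inequality gives
$$
V_m/m=\mathbb E\,\ell_m(x)^2\ge\mathbb E\rho_m^2. \tag{6}
$$

We follow $p_m$ until it falls below the level
$$
\theta=k\sum_{j\ge k}\beta^j/j!,\qquad\text{for which}\qquad\log\theta\sim-k\log k.
$$
Put $U_m=\mathbb E\log\max(p_m,\theta)$.

**Lemma 10 (Total decrease).** $U_{m_0}-U_M\ge(1-2\varepsilon-o(1))k\log k$.

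*Proof.* Let $t^2=2L\log M/d$. By Assumption 1, with probability $1-o(1)$ all pairwise inner products among $x,x_1,\dots,x_{m_0}$ are at most $\beta t$ in absolute value. Let $j$ be the least integer with $t^j\le1/(2m_0)$. By (4), $j=(2\varepsilon+o(1))k$.

On this event, the degree $j$ Taylor term of the kernel matrix of these points is at least $\beta^jI/(2\,j!)$, by diagonal dominance. The other terms are positive semidefinite, so $p_{m_0}\ge\beta^j/(2\,j!)$. Hence $U_{m_0}\ge-(2\varepsilon+o(1))k\log k$.

Next consider $x_0=x,x_1,\dots,x_M$. Let $\Pi$ be the orthogonal projection of $\mathbb R^{M+1}$ onto the evaluation vectors of polynomials of degree less than $k$. Its rank is at most $\binom{d+k-1}{k-1}\le Mk/d$. By exchangeability, $\mathbb E\,\Pi_{00}\le k/d$.

Let $\mathbf K_{\ge k}$ be the sum of the Taylor terms of degree at least $k$ in the kernel matrix of these points. The vector $c=(I-\Pi)e_0$ annihilates the remaining terms, so
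$$
(1-\Pi_{00})^2p_M\le c^\top\mathbf K_{\ge k}c,
\qquad
\mathbb E\,c^\top\mathbf K_{\ge k}c=\frac{\mathbb E\operatorname{tr}[(I-\Pi)\mathbf K_{\ge k}]}{M+1}\le\frac\theta k .
$$
Markov's inequality gives $\mathbb P(p_M>\theta)\le2k/d+4/k=o(1)$. Thus $U_M=-(1+o(1))k\log k$. ∎

**Lemma 11 (No large steps).** Fix $r>1/(1+\beta)$. For large $M$ and all $m_0<m\le M$,
$$
\mathbb P(p_{m-1}>\theta,\ \rho_m^2>r)\le2M^{-2}.
$$

*Proof.* In this proof the $\ell_i$ refer to the first $m-1$ samples. Since $V_{m-1}\le M^2$, we have $\sum_i\ell_i(x)^2\le M^4$ except with probability $M^{-2}$. Condition on points $x,x_1,\dots,x_{m-1}$ for which this holds and $p_{m-1}>\theta$. The function
$$
g=p_{m-1}^{-1/2}\,\Gamma_{m-1}(\cdot,x)=p_{m-1}^{-1/2}\Big(e^{\langle x,\cdot\rangle}-\sum_i\ell_i(x)e^{\langle x_i,\cdot\rangle}\Big)
$$
has norm one and vanishes at $x_1,\dots,x_{m-1}$.

We first find a large subspace of directions in which $g$ varies little. For $j\ge k$,
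$$
\|g_j\|^2\le2M^5\theta^{-1}\beta^j/j!\le2M^5e^{k-j}.
$$
Splitting the sum at $j=k+6\log M$ gives $\sum_jj\|g_j\|^2=O(\log M)$. By (5), this is the trace of the quadratic form $v\mapsto\|\partial_vg\|^2$. Fix a small $\eta>0$, and let $W$ be spanned by the eigenvectors of this form with eigenvalue above $\eta^2$. Then $\dim W=O(\log M)=o(d)$.

The subspace $W$ does not depend on $x_m$. Assumption 1 and a $\frac12$-net of the unit sphere of $W$ give
$$
\mathbb P\big(|P_Wx_m|>\eta\sqrt\beta\big)\le2\cdot5^{\dim W}e^{-d\eta^2/(4L)}\le M^{-2}.
$$
Outside this event, the vector $v=x_m-P_Wx_m$ satisfies
$$
(1-\eta^2)\beta\le|v|^2=\langle v,x_m\rangle\le\beta,\qquad\|\partial_vg\|\le\eta\sqrt\beta .
$$

The function $h=(1+\langle v,\cdot\rangle)g$ also vanishes at $x_1,\dots,x_{m-1}$, so $h(x_m)^2\le\|h\|^2\,\Gamma_{m-1}(x_m,x_m)$. By (5),
$$
\|h\|^2=1+2\langle g,\partial_vg\rangle+|v|^2+\|\partial_vg\|^2\le\beta+(1+\eta\sqrt\beta)^2 .
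$$
Since $h(x_m)=(1+|v|^2)g(x_m)$, we obtain
$$
\rho_m^2=\frac{g(x_m)^2}{\Gamma_{m-1}(x_m,x_m)}\le\frac{\beta+(1+\eta\sqrt\beta)^2}{(1+(1-\eta^2)\beta)^2}.
$$
The right side tends to $1/(1+\beta)$ as $\eta\to0$. ∎

### A.2 Proofs of Theorem 2 and Corollary 3

Fix $r\in(\frac1{1+\beta},1)$. If $\rho_m^2\le r$, then $-\log(1-\rho_m^2)\le\rho_m^2/(1-r)$. The quantity $\log\max(p_m,\theta)$ never drops by more than $\beta-\log\theta$, and it does not drop at step $m$ if $p_{m-1}\le\theta$. By (6) and Lemma 11,
$$
U_{m-1}-U_m\le\frac{V_m}{(1-r)m}+\frac{2(\beta-\log\theta)}{M^2}.
$$
Sum over $m_0<m\le M$ and apply Lemma 10. Theorem 2 follows because $1-r$ can be arbitrarily close to $\beta/(1+\beta)=2/(2+\tau^2)$.

For Corollary 3, take $\varepsilon$ small and let $m$ maximize $V_m$ over $[M^\varepsilon,M]$. If $M=\lfloor\exp(d^{1/\alpha})\rfloor$, then $d=\Theta(\log^\alpha m)$, and (4) gives $k\log k/\log M\to1/(\alpha-1)$. If $M=\lfloor\exp(d/\log d)\rfloor$, then $d=(\log m)^{1+o(1)}$ and this ratio tends to infinity. In both cases $R_m\ge\sigma^2(1+V_m)$ by (1). ∎

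## Appendix B. True risk on boxes

### B.1 Spectral estimates

Assume (3) and put $s=1-\gamma$. On a box, the kernel equals, up to a factor in $[e^{-\beta},1]$ that we drop,
$$
\prod_i(1+q_i\omega_i\omega_i')=\sum_{S\subseteq[d]}\lambda_S\chi_S(\omega)\chi_S(\omega').
$$
Here $q_i=\tanh(\beta a_i^2)=\Theta(1/d)$, $\lambda_S=\prod_{i\in S}q_i$ and $\chi_S(\omega)=\prod_{i\in S}\omega_i$. Since $\lambda_S\le1$, we have $\|g\|_2\le\|g\|_K$. Also, $\lambda_S\ge m^{-O(1)}$ implies $|S|=O(\log m/\log d)=o(\log m)$.

We use two standard inequalities.

- **Hypercontractivity** [19, Chapter 9]. For $p\ge2$, $\|\sum_Su_S\chi_S\|_p^2\le\sum_S(p-1)^{|S|}u_S^2$.
- **Matrix Chernoff** [20]. Let $Y$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $r$. If $\mathbb EY=I$, then $\mathbb P(\lambda_{\min}(Y)\le\frac12)\le ne^{-1/(8r)}$. In general, $\mathbb P(\|Y\|\ge t)\le n2^{-t/r}$ for $t\ge6\|\mathbb EY\|$.

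**Lemma 12 (Coarse spectrum).** Let $n(z)=\#\{S:\lambda_S\ge z\}$. For fixed $u>0$, both $n(m^{-u})$ and $\mathcal N(m^{-u})$ equal $m^{us+o(1)}$. Moreover, $\kappa=m^{-1/s+o(1)}$ and $\mathcal E=m^{o(1)}$.

*Proof.* Take $0<u'<u$ and $j=\lfloor u'\log m/\log d\rfloor$. Then $j\to\infty$ and $j=d^{\gamma+o(1)}$. There are at least $(d/j)^j=m^{u's+o(1)}$ sets of size $j$, and each has $\lambda_S\ge m^{-u}$ for large $m$.

Conversely, for $t\in[0,1]$,
$$
\tfrac12n(z)\le\mathcal N(z)\le z^{-t}\prod_i(1+q_i^t)\le z^{-t}e^{O(d^{1-t})}.
$$
Take $t=1$ if $s=1$, and $t$ slightly above $s$ otherwise. In both cases $d^{1-t}=o(\log m)$. This proves the first claim, and the estimate of $\kappa$ follows by monotonicity.

Finally, fix $\varepsilon>0$. Since $n(\kappa)\le2m$, for large $m$ at least $m$ eigenvalues lie in $[m^{-\varepsilon}\kappa,\kappa]$. Each has $\mathcal L_S(1-\mathcal L_S)\ge m^{-\varepsilon}/4$, so $\mathcal E\le4m^\varepsilon$. ∎

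Let $\phi_i=(\chi_S(x_i))_S$, so that $\mathbb E\phi_i\phi_i^\top=I$, and let $\Phi$ have rows $\phi_i^\top$. We normalize the kernel matrix by setting
$$
\Lambda=\operatorname{diag}\big(\lambda_S/(m\kappa)\big),\qquad\mathbf K=\Phi\Lambda\Phi^\top .
$$
Then $\operatorname{tr}(\Lambda^{-1}+m)^{-1}=1$ and $\operatorname{tr}\Lambda\le m^{O(1)}$. An event has *overwhelming probability* if its complement has probability $m^{-\omega(1)}$.

**Lemma 13 (A priori bounds).** Fix $\varepsilon\in(0,1)$.

1. With overwhelming probability, $\Phi^\top\Phi+m^\varepsilon\Lambda^{-1}\succeq\frac m2I$.
2. With overwhelming probability, $\mathbf K\succeq m^{-\varepsilon}I$.
3. $\mathbb E\big(\sum_i\|\ell_i\|_2^2\big)^2\le m^{O(1)}$.

*Proof.* **Part 1.** Let $D=mI+m^\varepsilon\Lambda^{-1}$. The matrices $D^{-1/2}(\phi_i\phi_i^\top+m^{\varepsilon-1}\Lambda^{-1})D^{-1/2}$ have means summing to $I$. Their norms are at most
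$$
\operatorname{tr}D^{-1}+1/m=(\mathcal N(m^\varepsilon\kappa)+1)/m=m^{-\varepsilon s+o(1)}.
$$
By matrix Chernoff, the claim fails with probability at most $2^d\exp(-m^{\varepsilon s-o(1)})$. This suffices because $d=m^{o(1)}$.

**Part 2.** Let $\Psi$, with rows $\psi_i^\top$, consist of the columns of $\Phi$ with $\lambda_S\ge m^{-\varepsilon}\kappa$. There are $N=m^{1+\varepsilon s+o(1)}$ such columns, all of degree $o(\log m)$. We have $\mathbf K\succeq m^{-1-\varepsilon}\Psi\Psi^\top$, and the diagonal entries of $\Psi\Psi^\top$ equal $N$. It suffices to show that its off-diagonal part has norm $o(N)$.

Put $b=m^{\varepsilon s/4}$. With overwhelming probability,
$$
\langle\psi_i,\psi_j\rangle^2\le bN\quad\text{for all }i\ne j,\qquad\|\Psi\|^2\le bN .
$$
The first bound follows from hypercontractivity and Markov's inequality, with $p$ an arbitrarily large constant. The second follows from matrix Chernoff.

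Take disjoint sets of rows $A,J$, and condition on $\Psi_J$ with $\|\Psi_J\|^2\le bN$. The vectors $\Psi_J\psi_i$, $i\in A$, are independent, with second moment matrix at most $bNI$. Replace by zero those of squared norm above $mbN$. With overwhelming probability this changes nothing. Matrix Chernoff then gives $\|\Psi_A\Psi_J^\top\|^2\le mb^2N$ with overwhelming probability.

Now halve $[m]$ recursively. This writes the off-diagonal part as a sum of $\lceil\log_2m\rceil$ block diagonal matrices, built from fewer than $m$ pairs $(A,J)$. Its norm is at most $\lceil\log_2m\rceil b\sqrt{mN}=o(N)$.

**Part 3.** Join two indices if $|\langle x_i,x_j\rangle|>d^{-s/4}$. Given $x_i$, this has probability at most $p_0=2\exp(-\Omega(d^{1-s/2}))=m^{-\omega(1)}$. Let $T$ be the size of a maximum matching in this graph, and $T_i$ the degree of $i$. Both $\mathbb P(T\ge t)$ and $\mathbb P(T_i\ge t)$ are at most $(m^2p_0)^t$.

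Fix $i$. Delete its neighbors and all matched vertices other than $i$. No edges remain. As in Lemma 10, the unnormalized kernel matrix of the remaining points is at least $e^{-\beta}\beta^jI/(2\,j!)$ for some $j=O(\log m/\log d)$. Since $j!\le d^j$, there is a function of RKHS norm $m^{O(1)}$ that equals $1$ at $x_i$ and $0$ at the other remaining points.

For each deleted point different from $x_i$, multiply this function by a factor $(1\pm\omega_l)/2$ that vanishes there and equals $1$ at $x_i$. Each such multiplication increases the RKHS norm by a factor of at most $q_l^{-1/2}=O(\sqrt d)$. By the minimum norm property,
$$
\|\ell_i\|_2^2\le\|\ell_i\|_K^2\le m^{O(1)}\,O(d)^{2T+T_i}.
$$
The tail bounds on $T$ and $T_i$ finish the proof. ∎

### B.2 The average posterior variance

For a ridge $\delta>0$, the posterior covariance is
$$
Q_\delta=(\Lambda^{-1}+\Phi^\top\Phi/\delta)^{-1}=\Lambda-\Lambda\Phi^\top(\mathbf K+\delta)^{-1}\Phi\Lambda .
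$$
From now on $\eta=m^{-1/20}$.

**Lemma 14 (Expansion in the ridge).** For $\delta\in\{\eta,2\eta\}$,
$$
\delta+\mathbb E\operatorname{tr}Q_\delta=1+\mathcal E\,(\delta+o(\eta)).
$$

*Proof.* We first cap the large eigenvalues. Let $\tilde\Lambda=(\Lambda^{-1}+\eta^2m)^{-1}$, so that
$$
\|\tilde\Lambda\|\le\eta^{-2}/m,\qquad\phi_i^\top\tilde\Lambda\phi_i=\operatorname{tr}\tilde\Lambda\le\eta^{-2}.
$$
Let $Q=(\tilde\Lambda^{-1}+\Phi^\top\Phi/\delta)^{-1}$. Let $Q'$ and $Q''$ be the same matrix with sample $1$, respectively samples $1$ and $2$, left out. All three are at most $\tilde\Lambda$. Put
$$
F=\delta+\mathbb E\operatorname{tr}Q,\qquad Z=\phi_1^\top Q'\phi_1 .
$$
The matrix $Q'-Q$ is positive semidefinite of rank one, so $0\le\operatorname{tr}(Q'-Q)\le\eta^{-2}/m$.

**Step 1: $Z$ concentrates.** Multiplying all inputs by a common sign vector leaves $Z$ unchanged. Hence $\mathbb E[Z\mid x_1]=\mathbb EZ=\mathbb E\operatorname{tr}Q'$. The Efron–Stein inequality, conditionally on $x_1$, and the Sherman–Morrison formula give
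$$
\operatorname{Var}Z\le m\delta^{-2}\,\mathbb E(\phi_1^\top Q''\phi_2)^4 .
$$
The vector $u=Q''\phi_1$ satisfies $u^\top\tilde\Lambda^{-1}u\le\phi_1^\top Q''\phi_1\le\eta^{-2}$. Moreover,
$$
\max_S3^{|S|}\tilde\Lambda_{SS}\le\eta^{-2}m^{-1+o(1)}.
$$
Indeed, either $|S|=O(\log m/\log d)$ and $3^{|S|}=m^{o(1)}$, or $3^{|S|}\lambda_S\le\kappa$. Hypercontractivity in $x_2$ now yields $\operatorname{Var}Z\le\eta^{-10}m^{-1+o(1)}$. Therefore
$$
\mathbb E|\delta+Z-F|\le\eta^5m^{o(1)}. \tag{7}
$$

**Step 2: an equation for $F$.** Let $\bar Q=(\tilde\Lambda^{-1}+m/F)^{-1}$ and $D=(m/F)\bar Q$. The matrix $D$ is a diagonal contraction. The resolvent identity and the relation $Q\phi_1/\delta=Q'\phi_1/(\delta+Z)$ give
$$
\mathbb E\operatorname{tr}(Q-\bar Q)=\mathbb E\operatorname{tr}D(Q-Q')+\mathbb E\Big[\phi_1^\top DQ'\phi_1\,\frac{\delta+Z-F}{\delta+Z}\Big].
$$
By Cauchy–Schwarz, $|\phi_1^\top DQ'\phi_1|\le\operatorname{tr}\tilde\Lambda\le\eta^{-2}$. So (7) bounds the right side in absolute value by $\eta^2m^{o(1)}$, and
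$$
F=\delta+\operatorname{tr}\bar Q+o(\eta). \tag{8}
$$

**Step 3: solving the equation.** Define
$$
G(z)=z-\operatorname{tr}(\Lambda^{-1}+m/z)^{-1}=z\big(1-\mathcal N(z\kappa)/m\big).
$$
This function is convex and is nonpositive on $(0,1]$. It has $G(1)=0$, $G'(1)=1/\mathcal E$, and $G''\le2$ on $[1,\infty)$. The definition of $\tilde\Lambda$ gives
$$
\operatorname{tr}\bar Q\le F-G(F)\le(1+\eta^2F)\operatorname{tr}\bar Q .
$$
The first inequality and (8) give $G(F)\le\delta+o(\eta)$. By convexity, $F\le1+3\eta\mathcal E\le2$. The second inequality then gives $G(F)=\delta+o(\eta)$, and in particular $F>1$. Since $(\eta\mathcal E)^2=o(\eta)$, Taylor's formula yields $F=1+\mathcal E(\delta+o(\eta))$.

**Step 4: removing the cap.** We have $Q\preceq Q_\delta\preceq(1+\eta^2m\|Q_\delta\|)Q$. By Lemma 13(1) with $\varepsilon=1/40$, with overwhelming probability $\eta^2m\|Q_\delta\|\le2\eta^2m^{1/40}=o(\eta)$. On the complementary event, $\operatorname{tr}Q_\delta\le\operatorname{tr}\Lambda\le m^{O(1)}$. Thus $\mathbb E\operatorname{tr}Q_\delta=\mathbb E\operatorname{tr}Q+o(\eta)$. ∎

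### B.3 Proof of Proposition 6

The function
$$
v(\delta)=\partial_\delta\operatorname{tr}Q_\delta=\operatorname{tr}\big[\Phi\Lambda^2\Phi^\top(\mathbf K+\delta)^{-2}\big]
$$
is nonincreasing, and $v(0+)=\sum_i\|\ell_i\|_2^2$. By Lemma 14,
$$
\frac1\eta\int_\eta^{2\eta}\big(1+\mathbb Ev(\delta)\big)\,\mathrm d\delta=(1+o(1))\mathcal E .
$$
On the event $\mathbf K\succeq m^{-1/40}I$, we have $v(0+)\le(1+2\eta m^{1/40})^2v(2\eta)$. The complementary event contributes $o(1)$ to $V_m$, by Cauchy–Schwarz and parts 2 and 3 of Lemma 13. Hence $1+V_m=(1+o(1))\mathcal E$.

The function $g=f^*-\sum_if^*(x_i)\ell_i$ vanishes on the sample, and $\|g\|_2\le\|g\|_K\le\|f^*\|_K$. Apply Lemma 13(1) to its coefficient vector. With overwhelming probability, $\|g\|_2^2\le2m^\varepsilon\kappa\|f^*\|_K^2$. Since $\varepsilon$ is arbitrary and $\kappa=m^{-1/s+o(1)}$, the second claim follows. ∎

## Appendix C. The effect of anisotropy

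### C.1 Proof of Theorem 5

By Proposition 6, $R_m=(1+o(1))\sigma^2\mathcal E$. It remains to find the limit points of $\mathcal E$.

**Step 1: tilting.** For $t\in[s/2,1]$, draw $S$ with probability proportional to $\lambda_S^t$. The coordinates then belong to $S$ independently, with odds $q_i^t=o(1)$. Put
$$
Y=\log(\lambda_S/\kappa),\qquad k=\sum_iq_i^t=\Theta(d^{1-t}).
$$
Uniformly in $t$, the mean and standard deviation of $Y$ are
$$
\mathbb EY=\log(1/\kappa)-(1+o(1))k\log d,\qquad\operatorname{sd}Y=(1+o(1))\sqrt k\log d .
$$
By Lemma 12, $\log(1/\kappa)=\Theta(\log m)$. So $\mathbb EY+2\operatorname{sd}Y$ is positive at $t=1$ and negative at $t=s/2$. Choose $t$ where it vanishes. Then $k\sim\log(1/\kappa)/\log d\to\infty$. Also $(1-t)\log d=\log k+O(1)$, which gives $t\to s$.

Let $\mathcal L(y)=1/(1+e^{-y})$. By Chebyshev's inequality, $Y\in[-4\operatorname{sd}Y,0]$ with probability at least $3/4$. Therefore
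$$
\Xi:=\mathbb E\big[e^{-tY}\mathcal L(Y)\big]\ge\tfrac38e^{-4(1-t)\operatorname{sd}Y}=e^{-O(\sqrt k\log k)}. \tag{9}
$$
Let $\zeta$ be the law of $Y$ divided by $\Xi$. Then (2) becomes
$$
\int e^{-ty}\mathcal L(y)\,\mathrm d\zeta=1,\qquad
\int e^{-ty}\mathcal L(y)^2\,\mathrm d\zeta=1-\frac1{\mathcal E}. \tag{10}
$$

**Step 2: approximate invariance.** Define $H(y)=\int e^{-|y'-y|}\,\mathrm d\zeta(y')$. The function $\log H$ is $1$-Lipschitz. Since $e^{-|y|}\le2e^{-ty}\mathcal L(y)$, we have $H(0)\le2$.

Fix $u$ in the support of the profile $\nu$, and a small $\varepsilon>0$. Put
$$
z_u=u+\log(\beta/d),\qquad A=\{i:|\log q_i-z_u|\le\varepsilon\},\qquad w=\sum_{i\in A}q_i^t .
$$
Convergence to $\nu$ gives $|A|=\Omega(d)$, so $w=\Theta(k)$. Removing one element from $S$ yields, for any function $h$,
$$
\mathbb E\sum_{i\in A\cap S}h(Y-\log q_i)=\mathbb E\Big[h(Y)\sum_{i\in A\setminus S}q_i^t\Big]. \tag{11}
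$$

By Chernoff's inequality, outside an event of probability $e^{-\Omega(k)}$ we have $\big||A\cap S|-w\big|\le\varepsilon w$. In that case $\sum_{i\in A\setminus S}q_i^t=(1-o(1))w$ as well. For $0\le h\le1$, Cauchy–Schwarz shows that the exceptional event contributes at most $we^{-\Omega(k)}$ to either side of (11).

Take $h=e^{-|\cdot-y|}$ and divide (11) by $w\Xi$. By (9), the exceptional contribution becomes $o(1)$. Uniformly in $y$,
$$
H(y+z_u)=e^{O(\varepsilon)}H(y)+o(1).
$$
Apply this to two support points $u,u'$. Since $\varepsilon$ is arbitrary,
$$
1+H(y+u-u')=(1+o(1))(1+H(y))\qquad\text{uniformly in }y. \tag{12}
$$

**Step 3: passing to the limit.** The support of $\nu$ contains two distinct points. Iterating (12) shows that for every fixed $c>0$ and large $m$,
$$
\zeta([y,y+1])\le eH(y)\le Ce^{c|y|}\qquad\text{for all }y, \tag{13}
$$
with $C$ independent of $m$. Every subsequence therefore has a further subsequence along which $\zeta$ converges vaguely to a measure $\zeta_\infty$. By (13), integrals of continuous, exponentially decaying functions converge as well.

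In particular, $H$ converges pointwise to $H_\infty=e^{-|\cdot|}*\zeta_\infty$. By (12), $H_\infty$ is invariant under every shift $u-u'$. So is $\zeta_\infty$, since it equals $(H_\infty-H_\infty'')/2$ as a distribution. As $e^{-ty}\mathcal L(y)^2\le e^{-t|y|}$, we also obtain
$$
1-\frac1{\mathcal E}\to\int e^{-sy}\mathcal L(y)^2\,\mathrm d\zeta_\infty. \tag{14}
$$

**Part 1.** Here $s=1$. Fatou's lemma and (10) give $\int(1+e^y)^{-1}\mathrm d\zeta_\infty\le1$. Thus $\zeta_\infty$ is a periodic measure with finite mass on the negative half-line, so it is zero. By (14), $\mathcal E\to1$.

**Part 2.** Here $s<1$, so $e^{-ty}\mathcal L(y)$ decays exponentially in both directions, uniformly for large $m$. Hence $\int e^{-sy}\mathcal L\,\mathrm d\zeta_\infty=1$. Since $0<\mathcal L<1$, the limit in (14) lies strictly between $0$ and $1$. So neither $1$ nor $\infty$ is a limit point of $\mathcal E$.

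**Part 3.** We may assume $s<1$. For a non-lattice profile, the shifts $u-u'$ generate a dense subgroup of $\mathbb R$. Then $H_\infty$ is constant, and $\zeta_\infty$ is a multiple of Lebesgue measure. The limit in (14) is a ratio of Beta integrals:
$$
\frac{\int e^{-sy}\mathcal L(y)^2\,\mathrm dy}{\int e^{-sy}\mathcal L(y)\,\mathrm dy}=\frac{\mathrm B(2-s,s)}{\mathrm B(1-s,s)}=1-s .
$$
Therefore $\mathcal E\to1/s=1/(1-\gamma)$. ∎

### C.2 Proof of Proposition 7

In both models the degree $j$ eigenvalue $\tilde\lambda_j$ decreases in $j$ for large $d$. Its multiplicity $N_j$ satisfies
$$
N_{j+1}\tilde\lambda_{j+1}\le\frac\beta{j+1}N_j\tilde\lambda_j .
$$
On the box this follows from $N_j=\binom dj$ and $\tilde\lambda_j=\tanh^j(\beta/d)$. On the sphere it follows from $N_{j+1}/N_j\le(2j+d)/(j+1)$ and the bound $\tilde\lambda_{j+1}/\tilde\lambda_j\le\beta/(2j+d)$ of [21].

Write $N_{\le k}(d)=N_0+\dots+N_k$. Suppose $m=N_{\le k}(d)$ with $k\ge2\beta$. The equation $\mathcal N(\kappa)=m$ says that
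$$
h:=\sum_{j\le k}N_j(1-\mathcal L_j)=\sum_{j>k}N_j\mathcal L_j .
$$
The first sum is at most $m\kappa/\tilde\lambda_k$, and the second is at most $2\beta m\tilde\lambda_k/(k\kappa)$. So $h^2\le2\beta m^2/k$. Since $m/\mathcal E\le2h$, we get $\mathcal E\ge\tau\sqrt k/4$.

It remains to see that the schedule meets these sample sizes. For large $k$ we have $N_{\le k}(d(k))>k$. Let $m>k$ be the least integer with $m\ge N_{\le k}(d(m))$. It exists because $d(m)$ is sub-polynomial. By monotonicity,
$$
m-1<N_{\le k}(d(m-1))\le N_{\le k}(d(m))\le m,
$$
so $m=N_{\le k}(d(m))$. Letting $k\to\infty$ gives $\limsup\mathcal E=\infty$. On the box, Proposition 6 transfers this to $R_m$. ∎
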